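\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SL}{\textsc{Sub-Label}}
\newcommand{\LE}{\textsc{LE-Rel}}
\newcommand{\KT}{\textsc{KT-Rounding}}
\newcommand{\PR}{\textsc{Prefix-Rounding}}
\newcommand{\AR}{\textsc{Ascending-Rounding}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.9\linewidth}{#1}}\end{center}}

\title{Submodular Cost Labeling with an Arbitrary Cut Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Submodular Cost Labeling problem of Chekuri and Ene, $n$ elements
are to be split into sets $A_1,\dots,A_k$ so as to minimize
$\sum_i (g_i(A_i)+h(A_i))$. Each $g_i$ is monotone submodular and $h$ is
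an arbitrary non-negative submodular function. The $g_i$ alone force a
loss of $\ln n$, the function $h$ alone forces a loss of $k-1$, and the
best known approximation ratio is $O(k\log n)$. We show that the two
losses do not compound. The Lov\'asz-extension relaxation gives a
$(1+o(1))k$-approximation, independent of $n$. Up to the $o(1)$ term this
matches the known integrality gap and Unique Games hardness. We also
determine the integrality gap when the functions are sums of terms on at
most $\Delta$ elements. It is exactly $\Delta$ in general, and
$(1+o(1))\ln\Delta$ when the terms of $h$ are symmetric. Both bounds are
attained by the unmodified Kleinberg--Tardos rounding.
\end{abstract}

\section{Introduction}

This paper is about the following problem, which Chekuri and Ene
\cite{CE} introduced as a special case of minimum submodular-cost
allocation (MSCA).

\medskip\noindent
\textbf{Submodular Cost Labeling} (\SL). The input is a set $V$ of $n$
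elements, monotone submodular functions
$g_1,\dots,g_k:2^V\to\mathbb{R}_+$, and a submodular function
$h:2^V\to\mathbb{R}_+$, all accessed through value oracles. We seek a
partition $(A_1,\dots,A_k)$ of $V$, with empty parts allowed, that
minimizes the \emph{assignment cost} $\sum_i g_i(A_i)$ plus the
\emph{cut cost} $\sum_i h(A_i)$.

\medskip\noindent
\textbf{The convex relaxation:} For $y\in\mathbb{R}^V$ write
$\{y\ge s\}$ for $\{v\in V: y(v)\ge s\}$. The Lov\'asz extension of a set
function $f$ at $y\in[0,1]^V$ is $\hat f(y)=\int_0^1 f(\{y\ge s\})\,ds$.
The relaxation below has one vector $x_i\in\mathbb{R}^V$ per label and can
be solved in polynomial time \cite{CE}.
\[
\boxed{\ \LE:\qquad \min\ \sum_{i=1}^k \big(\hat g_i(x_i)+\hat h(x_i)\big)
\quad\text{subject to}\quad \sum_{i=1}^k x_i=\mathbf 1,\quad x_i\ge 0.\ }
\]

\subsection{Problems related to \SL}

\textbf{Monotone MSCA:} This is the case $h=0$. Svitkina and Tardos
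\cite{ST} gave a $(1+\ln n)$-approximation and showed that the problem is
as hard as set cover. In terms of $k$, Santiago and Shepherd \cite{SS}
obtained the ratio $k$. Mizutani \cite{Miz} improved it to $k/2$, which
is optimal under the Unique Games Conjecture.

\smallskip\noindent
\textbf{Uniform Metric Labeling and Hypergraph Labeling:} Here the $g_i$
are modular, and the cut cost is the weight of the hyperedges that
receive more than one label. The corresponding $h$ is the
\emph{hypergraph separation function}: each hyperedge $e$ has a
representative $r(e)\in e$, and $h(A)$ is the weight of the hyperedges
with $r(e)\in A$ and $e\not\subseteq A$. Kleinberg and Tardos \cite{KT}
gave a $2$-approximation for graphs. Their rounding gives a
$\Delta$-approximation for hyperedges of size at most $\Delta$ \cite{CE}.
Mirzakhani and Vondr\'ak \cite{MV}, proving a conjecture from \cite{EV},
showed that with $k$ labels the integrality gap is $k-1$ and that a ratio
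of $k-1-\eps$ is Unique Games hard.

\smallskip\noindent
\textbf{General cut functions:} When $h$ is symmetric, Chekuri and Ene
\cite{CE} obtained an $O(\log n)$-approximation by sampling a cover and
uncrossing it. Ene and Vondr\'ak \cite{EV} gave an
$O(k\log n)$-approximation for arbitrary $h$, and showed that unrestricted
MSCA admits no finite ratio unless $\mathrm P=\mathrm{NP}$. To our
knowledge $O(k\log n)$ is still the best bound for \SL. It is referred to
as tight in \cite{SS}, and each of its two factors is indeed needed on
some family of instances. The two families are very different, however.

\medskip\noindent
\textbf{Question.} When monotone assignment costs and an arbitrary cut
function are present together, do their losses compound? Or is \SL{} no
harder to approximate than its hardest known special case?

\subsection{Overview of Results and Techniques}

The losses do not multiply, and to first order they do not even add. Say
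that a function has \emph{arity} $\Delta$ if it is a sum of submodular
terms, each depending on at most $\Delta$ elements. For the $g_i$ we
require the terms to be monotone. All ratios below hold in expectation
and relative to \LE.
\begin{itemize}
\item \SL{} has a $(1+o(1))k$-approximation, where $o(1)\to0$ as
$k\to\infty$, uniformly in $n$ (Theorem~\ref{thm:main}). This is our main
result. By \cite{MV}, the integrality gap is therefore $(1+o(1))k$, and
so is the approximation threshold under the Unique Games Conjecture.
\item For every $k\ge3$, a simpler algorithm has ratio $1.5(k-1)$
(Theorem~\ref{thm:simple}). The case $k=2$ is submodular minimization.
\item If all functions have arity $\Delta\ge2$, the integrality gap is
exactly $\Delta$, and the rounding of \cite{KT} attains it
(Theorem~\ref{thm:arity}). In particular, that rounding is an
$n$-approximation on every instance.
\item If in addition the terms of $h$ are symmetric, the same rounding
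has ratio $\ln\Delta+4$, and the leading constant is optimal
(Theorem~\ref{thm:sym}). So the uncrossing step of \cite{CE} is not
needed, and modular assignment costs can be preserved exactly.
\end{itemize}
None of the rounding procedures queries $g_i$ or $h$. We do not know
whether the gap with $k$ labels is exactly $k-1$.

\medskip\noindent
\textbf{Rounding with two kinds of cost:} The assignment cost is small if
label $i$ is given only to elements on which $x_i$ is not too small. The
cut cost is small if we cut along prefix sums $x_1+\dots+x_j$, at a
threshold drawn from a wide range. We meet both demands by comparing
prefix sums with an \emph{increasing} sequence of thresholds. The
increments protect the $g_i$ and a random offset protects $h$. The two
compete for the unit interval, and this costs a factor of $1.5$.

To remove that factor we order the labels randomly, place the small
increments first, and use very narrow offsets. A single step can now be
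expensive. However, the prefix sums move past the thresholds at a speed
of about $1/k$ per step or more, so a sum over steps behaves like $k$
times an integral over thresholds. For a hypergraph one could argue this
edge by edge. A general $h$ has no edges, and we argue through a seminorm
and a vector-valued martingale.

\medskip\noindent
\textbf{Other Related Work:} Several of our ingredients have earlier
sources. Rounding prefix sums at one common threshold is classical; see
\cite{CKNZ} for its use in metric labeling. Uniform thresholds with a
constant sum go back to Lov\'asz \cite{Lov} and are used in \cite{Miz}.
Paying for a boundary with the fractional cost that it encloses is the
idea of region growing \cite{GVY}. The quantity $L_R$ below is the slack
in fractional subadditivity; see \cite{MT}. The Poisson form of the
rounding of \cite{KT} appears in \cite{AS}. For submodular multiway
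partition, where the only label constraints are $k$ terminals, the
optimal ratio is $2-2/k$ \cite{EVW}.

\section{Accounting for the Cut Cost}\label{sec:tools}

The trivial partition $(V,\emptyset,\dots,\emptyset)$ has non-negative
cut cost. The \emph{excess} of an integral or fractional solution is its
cut cost minus that of the trivial partition. A rounding that increases
the excess by a factor of at most $\alpha\ge1$ also increases the cut
cost by a factor of at most $\alpha$. Adding a constant to $h$ does not
change the excess. We therefore assume $h(\emptyset)=0$ from now on, and
we no longer assume $h\ge0$.

For $R\subseteq V$, consider the base polytope and its support function,
\[
\mathcal B_R=\{w\in\mathbb{R}^R: w(S)\le h(S)\ \ \forall S\subseteq R,\ \
w(R)=h(R)\},\qquad \hat h_R(y)=\max_{w\in\mathcal B_R} w\cdot y .
\]
Here $y$ is restricted to $R$. An ordering of $R$ defines a \emph{greedy
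vector} $w$, determined by $w(S)=h(S)$ for every prefix $S$. By Edmonds'
theorem \cite{Edm}, this $w$ lies in $\mathcal B_R$, and it attains the
maximum whenever $y$ is non-increasing along the ordering. Hence
$\hat h_R$ agrees on $[0,1]^R$ with the Lov\'asz extension of $h$
restricted to $R$. It is sublinear, and it is additive on vectors that
are sorted by a common ordering.

A \emph{fractional partition} is a tuple $Y=(y_1,\dots,y_m)$ of
non-negative vectors with sum $\mathbf 1$. Define
\begin{align*}
I_R(S)&=h(R\cap S)+h(R\setminus S)-h(R),\\
N_R(y)&=\hat h_R(y)+\hat h_R(-y),\\
L_R(Y)&=\textstyle\sum_i \hat h_R(y_i)-h(R).
\end{align*}
By sublinearity, $L_R(Y)\ge0$, and replacing two members of $Y$ by their
sum does not increase $L_R(Y)$. Throughout, $X=(x_1,\dots,x_k)$ is the
solution being rounded and $L=L_V(X)$ is its excess. Products and
functions of vectors are taken coordinatewise, and $\|y\|$ is the maximum
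of $|y|$ on $R$. The next proposition is proved in
Appendix~\ref{app}.

\begin{prop}\label{prop:basic}
The following hold for every $R\subseteq V$.
\begin{enumerate}
\item[(a)] $0\le I_{R'}(S)\le I_R(S)$ whenever $R'\subseteq R$.
\item[(b)] $N_R$ is a seminorm that vanishes on constants, and
$N_R(y)=\int_{\mathbb R} I_R(\{y\ge s\})\,ds$.
\item[(c)] If $\Psi$ is Lipschitz on an interval containing the values of
$y$ on $R$, then
$N_R(\Psi(y))\le\int|\Psi'(s)|\,I_R(\{y\ge s\})\,ds$. Equality holds if
$\Psi$ is non-decreasing.
\item[(d)] $N_R(yz)\le 2\|y\|N_R(z)+2\|z\|N_R(y)$.
\item[(e)] If $Y$ is a fractional partition and $T$ is a set of indices,
then $N_R(\sum_{i\in T}y_i)\le L_R(Y)$. If also $\|y_i\|\le\eta$ for all
$i\in T$, then $N_R(\sum_{i\in T}y_i^2)\le2\eta L_R(Y)$.
\end{enumerate}
\end{prop}

All our algorithms work in steps. If $R$ is the set of unassigned
elements, a step chooses a set $S$ and gives one label to all of
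$R\cap S$. We call $I_R(S)$ the \emph{charge} of the step.

\begin{lemma}\label{lem:charge}
The excess of the final partition is at most the sum of the charges.
\end{lemma}
\begin{proof}
The charges telescope to $\sum h(R\cap S)-h(V)$, where the sum is over
the steps. Each $A_i$ is a disjoint union of some of the pieces
$R\cap S$, and $h$ is subadditive on disjoint sets.
\end{proof}

Removing the elements above a threshold frees enough fractional cost to
pay for all the level cuts above that threshold.

\begin{lemma}\label{lem:drop}
Let $Y$ be a fractional partition and let $R'\subseteq R$. Then
$L_{R'}(Y)\le L_R(Y)$. Moreover, if $\tau>0$ and $y_1<\tau$ on $R'$, then
\[
L_R(Y)-L_{R'}(Y)\ \ge\ \int_\tau^\infty I_R(\{y_1\ge s\})\,ds .
\]
\end{lemma}
\begin{proof}
Order $R$ by listing $R'$ first, and then the other elements by
non-decreasing $y_1$. Let $w$ be the greedy vector, and put
$\sigma(S)=h(S)-w(S)$. For $S\subseteq R$, add the elements of
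$S\setminus R'$ to $S\cap R'$ in this order. By submodularity, adding $v$
raises $h$ by at least $w(v)$. Thus
\begin{equation}\label{eq:sigma}
\sigma(S)\ge\sigma(S\cap R').
\end{equation}
Since $\sum_i y_i=\mathbf 1$ and $w(R)=h(R)$, we have
$L_R(Y)=\sum_i\int_0^1\sigma(R\cap\{y_i\ge s\})\,ds$. The same formula
holds with $R'$ in place of $R$, because $w(R')=h(R')$. Comparing the
integrands by \eqref{eq:sigma} gives the first claim.

For the second claim, take $i=1$ and $s\ge\tau$. The set
$R\cap\{y_1<s\}$ is a prefix of the ordering, so
$\sigma(R\cap\{y_1\ge s\})=I_R(\{y_1\ge s\})$. The corresponding
integrand for $R'$ is $\sigma(\emptyset)=0$.
\end{proof}

\section{\SL{} with $k$ Labels}

Given a permutation $\pi$ of the labels, let
$P_j=x_{\pi(1)}+\dots+x_{\pi(j)}$, with $P_0=0$. Both algorithms in this
section call the following procedure, with thresholds
$0=\tau_0\le\tau_1\le\dots\le\tau_k\le1$.

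\algbox{\underline{\PR$(\pi,\tau)$}\\[2pt]
\hspace*{1em}for $j=1$ to $k$\\
\hspace*{2em}give label $\pi(j)$ to every unassigned $v$ with
$P_j(v)\ge\tau_j$}

Every element is assigned, since $P_k=\mathbf 1$. An element that is
still unassigned before step $j$ has $P_{j-1}(v)\le\tau_{j-1}$. Therefore
\begin{equation}\label{eq:incr}
v\text{ is assigned in step }j\quad\Longrightarrow\quad
x_{\pi(j)}(v)\ge\tau_j-\tau_{j-1}.
\end{equation}
Suppose that $\tau_j$, conditioned on $\pi$, has density at most $\beta$.
By Proposition~\ref{prop:basic}(a), (b) and (e),
\begin{equation}\label{eq:step}
\Ex[\text{charge of step }j]\le\Ex[I_V(\{P_j\ge\tau_j\})]\le\beta L .
\end{equation}

\subsection{A $1.5(k-1)$-approximation}

\begin{theorem}\label{thm:simple}
For $k\ge3$, \PR{} with suitable random thresholds is a
$1.5(k-1)$-approximation for \SL.
\end{theorem}
\begin{proof}
Let $u$ be uniform on $[0,1]$. The pair $(u,1-u)$ has uniform coordinates
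and sum $1$. The triple $(u,\ u+\frac12\bmod1,\ -2u\bmod 1)$ has uniform
coordinates, and its sum is $3/2$ almost surely. Using pairs, at most one
triple, and scaling, we obtain $\theta_2,\dots,\theta_k$ that are each
uniform on $[0,\frac{2}{3(k-1)}]$ and have sum $1/3$. Draw $\theta_1$
independently and uniformly from $[0,2/3]$. Let $\pi$ be the identity and
let $\tau_j=\theta_1+\dots+\theta_j$.

By \eqref{eq:incr}, $A_i\subseteq\{x_i\ge\theta_i\}$. Each $\theta_i$ has
density at most $1.5(k-1)$, so monotonicity gives
$\Ex[g_i(A_i)]\le1.5(k-1)\hat g_i(x_i)$. Each $\tau_j$ has density at
most $1.5$, and step $k$ has charge zero. By \eqref{eq:step} and
Lemma~\ref{lem:charge}, the expected excess is at most $1.5(k-1)L$.
\end{proof}

If the $g_i$ are modular, we can let all of $\tau_1,\dots,\tau_k$ equal
one uniform number in $[0,1]$. Then $v$ receives label $i$ with
probability $x_i(v)$, and \eqref{eq:step} gives the optimal ratio $k-1$
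for every $h$.

\subsection{A $(1+o(1))k$-approximation}

Fix $\eps\in(0,1/16]$ and assume $k\ge1/\eps^2$. The notation $O_\eps$
hides constants that depend only on $\eps$. Set
\[
\eta=k^{-2/3},\qquad C=\frac{\ln(k+1)}{\eta},\qquad
m=\lceil\eps^2k\rceil,\qquad q=\Big\lfloor\frac{(1-\eps)k}{m}\Big\rfloor,
\qquad Z_j=\sum_{l=1}^j\frac{l}{k^2}.
\]
Then $m\le2\eps^2k$ and $q\le1/\eps^2$. We divide the steps $1,\dots,k$
of \PR{} into $q$ \emph{phases} of $m$ consecutive steps, followed by a
final phase of $k-qm\le2\eps k$ steps. Let $\rho$ be the probability
density proportional to $u^3(\eps^3-u)^3$ on $[0,\eps^3]$ and zero
elsewhere. Both $\rho'$ and $\rho''$ are bounded and Lipschitz on
$\mathbb R$.

\algbox{\underline{\AR}\\[2pt]
\hspace*{1em}\emph{Stage 1: remove the elements with a large coordinate}\\
\hspace*{1em}for $i=1$ to $k$\\
\hspace*{2em}draw $\theta_i\in[0,\eta]$ with distribution function
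$\Theta(s)=(e^{Cs}-1)/k$\\
\hspace*{2em}give label $i$ to every unassigned $v$ with
$x_i(v)\ge\theta_i$\\[2pt]
\hspace*{1em}\emph{Stage 2: prefix sums with growing increments}\\
\hspace*{1em}draw a uniformly random permutation $\pi$\\
\hspace*{1em}draw $\xi_1,\dots,\xi_q$ with density $\rho$, and
$\xi_{q+1}$ uniformly from $[0,1/4]$\\
\hspace*{1em}for each step $j$ of each phase $p$, set
$\tau_j=Z_j+\xi_1+\dots+\xi_p$\\
\hspace*{1em}run \PR$(\pi,\tau)$ on the unassigned elements}

All the random choices are independent. The thresholds are valid because
$\tau_k\le\frac12+\frac1{2k}+\eps+\frac14<1$.

\begin{theorem}\label{thm:main}
\AR{} has approximation ratio $(1+O(\eps))k+O_\eps(k^{2/3}\log k)$ for
\SL. Letting $\eps$ tend to $0$ slowly with $k$ gives the ratio
$(1+o(1))k$.
\end{theorem}

Let $R_j$ be the set of elements that are unassigned after step $j$ of
Stage 2. In particular, $R_0$ is the set left by Stage 1, and $x_i<\eta$
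on $R_0$ for all $i$. Let
\[
Y_j=(P_j,x_{\pi(j+1)},\dots,x_{\pi(k)}),\qquad \Lambda_j=L_{R_j}(Y_j).
\]
Thus $\Lambda_j$ is the fractional excess of the remaining elements,
after the labels already used have been merged. The theorem rests on two
lemmas.

\begin{lemma}\label{lem:stage1}
The expected total charge of Stage 1 is at most $2CL$.
\end{lemma}

\begin{lemma}\label{lem:phase}
Let steps $a+1,\dots,b$ form one of the first $q$ phases. Their expected
total charge is at most
$(1+O(\eps))\,k\,\Ex[\Lambda_a-\Lambda_b]+O_\eps(k^{2/3})L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j=\pi^{-1}(i)$. By \eqref{eq:incr}, $A_i$ is contained in the larger
of the nested sets $\{x_i\ge\theta_i\}$ and $\{x_i\ge j/k^2\}$. The
density of $\theta_i$ is at most $2C$, and $j$ is uniform. Since $g_i$ is
monotone and non-negative,
\[
\Ex[g_i(A_i)]\le2C\hat g_i(x_i)+\frac1k\sum_{j=1}^k g_i(\{x_i\ge j/k^2\})
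\le(2C+k)\,\hat g_i(x_i).
\]
For the cut cost, sum Lemma~\ref{lem:phase} over the first $q$ phases.
The potentials telescope, and $\Lambda_0\le L$ and $\Lambda_{qm}\ge0$. In
the final phase each $\tau_j$ has density at most $4$, so by
\eqref{eq:step} that phase has expected charge at most $8\eps kL$. Adding
Lemma~\ref{lem:stage1} and applying Lemma~\ref{lem:charge} completes the
proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage1}]
Regard $\Theta$ as a distribution function on all of $\mathbb R$. Its
density satisfies $\Theta'\le C\Theta+C/k$. Let $R$ and $R'$ be the
unassigned sets before and after iteration $i$. Given $R$, the expected
charge of the iteration is
\begin{align*}
\int\Theta'(s)I_R(\{x_i\ge s\})\,ds
&\le C\,\Ex\Big[\int_{\theta_i}^\infty I_R(\{x_i\ge s\})\,ds\Big]
+\frac Ck N_R(x_i)\\
&\le C\,\Ex[L_R(X)-L_{R'}(X)]+\frac Ck L ,
\end{align*}
by Lemma~\ref{lem:drop} and Proposition~\ref{prop:basic}(e). Now sum over
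$i$.
\end{proof}

It remains to prove Lemma~\ref{lem:phase}. Condition on Stage 1, on
$\pi(1),\dots,\pi(a)$, and on the offsets of the earlier phases. This
fixes the set $R=R_a$ and the sum $U$ of those offsets. Let $\xi$ be the
offset of the current phase, so that $\tau_j=Z_j+U+\xi$ for $a<j\le b$.
We write $I$ and $N$ for $I_R$ and $N_R$. For $a\le j\le b$ define
\[
t_j=\frac jk,\qquad M_j=\frac{\mathbf 1-P_j}{1-t_j},\qquad
\lambda_j(c)=1-Z_j-U-(1-t_j)c .
\]
Note that $1-t_j\ge\eps$. The vector $M_j$ is the average of $kx_i$ over
the labels not yet used, so it is a martingale. Let $\Psi_j$ be an
antiderivative of
\[
\Psi_j'(c)=(1-t_j)\,\rho(\lambda_j(c)).
\]
If $j>a$ and $\xi=\lambda_j(c)$, then $\{P_j\ge\tau_j\}=\{M_j\le c\}$.
Also, $I(\{M_j\le c\})=I(\{M_j\ge c\})$ for all but finitely many $c$.
Since $R_{j-1}\subseteq R$, Proposition~\ref{prop:basic}(a) and (c) show
that, for every fixed $\pi$,
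\begin{equation}\label{eq:psi}
\Ex_\xi[\text{charge of step }j]\le\int\Psi_j'(c)\,I(\{M_j\le c\})\,dc
=N(\Psi_j(M_j)).
\end{equation}
The next proposition moves each of these terms to the end of the phase.
The one after it adds them up.

\begin{prop}\label{prop:mart}
For $a<j\le b$, we have
$\Ex[N(\Psi_j(M_j))]\le\Ex[N(\Psi_j(M_b))]+O_\eps(k^{-1/3})L$.
\end{prop}
\begin{proof}
Write $\Psi=\Psi_j$. The functions $\Psi''$ and $\Psi'''$ are bounded and
Lipschitz, with constants $O_\eps(1)$. Fix $l$ with $j\le l<b$, and
condition on $\pi(1),\dots,\pi(l)$. Let $T$ be the set of unused labels
and let $r=|T|$, so that $r-1\ge\eps k$. Write $M=M_l$. The next label
$i$ is uniform in $T$, and
\[
M_{l+1}=M+d_i,\qquad d_i=\frac{M-kx_i}{r-1},\qquad \Ex_i[d_i]=0 .
\]
Let $F=\Ex_i[\Psi(M+d_i)]-\Psi(M)$. Since $N$ is a seminorm,
\[
N(\Psi(M))\le\Ex_i[N(\Psi(M_{l+1}))]+N(F).
\]
There are at most $k$ values of $l$, and $k\eta^2=k^{-1/3}$. So it
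suffices to show that $N(F)=O_\eps(\eta^2)L$. With $D=\Ex_i[d_i^2]$,
Taylor's formula gives
\begin{equation}\label{eq:taylor}
F=\tfrac12\Psi''(M)\,D+
\Ex_i\int_0^1\tfrac12(1-s)^2\,\Psi'''(M+sd_i)\,d_i^3\,ds .
\end{equation}
On $R$, both $M$ and $kx_i$ take values in $[0,k\eta]$. Together with
Proposition~\ref{prop:basic}(e) and $L_R(X)\le L$, this yields
\[
\|M\|\le1/\eps,\qquad N(M)\le L/\eps,\qquad \|d_i\|\le\eta/\eps,\qquad
N(d_i)\le\frac{L/\eps+kL}{\eps k}=O_\eps(L).
\]
By Proposition~\ref{prop:basic}(c), we have
$N(d_i^3)\le3\|d_i\|^2N(d_i)=O_\eps(\eta^2)L$ and
$N(\Psi'''(M+sd_i))=O_\eps(L)$. By part (d), the second term of
\eqref{eq:taylor} therefore has seminorm $O_\eps(\eta^2)L$.

For the first term we must sum over $i$ before taking the seminorm. Let
$Q=\sum_{i\in T}x_i^2$. Then
\[
D=\frac{k^2Q/r-M^2}{(r-1)^2}.
\]
We have $\|Q\|\le\eta$, and $N(Q)\le2\eta L$ by part (e). Also
$N(M^2)\le2L/\eps^2$ by part (c). Hence $\|D\|=O_\eps(\eta/k)$ and
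$N(D)=O_\eps(\eta/k+1/k^2)L$. Finally, $N(\Psi''(M))=O_\eps(L)$ and
$1/k\le\eta$, so part (d) gives $N(\Psi''(M)D)=O_\eps(\eta^2)L$.
\end{proof}

\begin{prop}\label{prop:speed}
For every $c\in\mathbb R$,
\[
\sum_{j=a+1}^b\rho(\lambda_j(c))\le
\frac{k}{1-5\eps}\,\Pr[\xi\le\lambda_b(c)]+O_\eps(1).
\]
\end{prop}
\begin{proof}
We may assume that $\rho(\lambda_j(c))>0$ for some step $j$ of the phase,
and so $\lambda_j(c)\le\eps^3$. Let $t=t_j$. We have $U+\eps^3\le\eps$
and $Z_j\le t^2/2+\eps$. It follows that $(1-t)c\ge1-t^2/2-2\eps$, or
equivalently
\[
c-t\ \ge\ 1+\frac{t^2/2-2\eps}{1-t}.
\]
The fraction is negative only if $t<2\sqrt\eps\le1/2$. Thus
$c-t\ge1-4\eps$. Every step $l$ of the phase has
$t_l\le t+m/k\le t+\eps$, and therefore
\[
\lambda_l(c)-\lambda_{l-1}(c)=\frac{c-t_l}{k}\ \ge\ \gamma,
\qquad\text{where }\gamma=\frac{1-5\eps}{k}.
\]
So the intervals $J_l=(\lambda_l(c)-\gamma,\lambda_l(c)]$ for $a<l\le b$
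are disjoint and lie in $(-\infty,\lambda_b(c)]$. Now sum the inequality
$\rho(\lambda_l(c))\le\gamma^{-1}\int_{J_l}\rho+\int_{J_l}|\rho'|$ over
$l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
By \eqref{eq:psi} and Proposition~\ref{prop:mart}, the expected charge of
the phase is at most $\Ex_\pi[W]+O_\eps(k^{2/3})L$, where
\[
W=\sum_{j=a+1}^bN(\Psi_j(M_b))
=\int\sum_{j=a+1}^b(1-t_j)\,\rho(\lambda_j(c))\,I(\{M_b\le c\})\,dc .
\]
Apply Proposition~\ref{prop:speed} and substitute $s=1-(1-t_b)c$. Then
$\{M_b\le c\}=\{P_b\ge s\}$, and the event $\xi\le\lambda_b(c)$ becomes
$\tau_b\le s$. Since $(1-t_j)/(1-t_b)\le1+2\eps$, we obtain
\[
W\le\frac{(1+2\eps)k}{1-5\eps}\,
\Ex_\xi\Big[\int_{\tau_b}^\infty I(\{P_b\ge s\})\,ds\Big]
+O_\eps(1)\,N(P_b).
\]
The last term is $O_\eps(L)$. We have $P_b<\tau_b$ on $R_b$, so by
Lemma~\ref{lem:drop} the inner integral is at most
$L_R(Y_b)-L_{R_b}(Y_b)$. The tuple $Y_b$ arises from $Y_a$ by merging, so
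$L_R(Y_b)\le L_R(Y_a)=\Lambda_a$. The inner integral is thus at most
$\Lambda_a-\Lambda_b$. Removing the conditioning proves the lemma.
\end{proof}

\section{\SL{} with Bounded Arity}

We now allow any number of labels and analyze the procedure of Kleinberg
and Tardos. It gives label $i$ to $v$ with probability exactly $x_i(v)$
\cite{KT}.

\algbox{\underline{\KT}\\[2pt]
\hspace*{1em}repeat until every element is assigned\\
\hspace*{2em}draw a label $i$ and a threshold $\theta\in[0,1]$, both
uniformly\\
\hspace*{2em}give label $i$ to every unassigned $v$ with
$x_i(v)\ge\theta$}

\begin{theorem}\label{thm:arity}
If $h$ and all the $g_i$ have arity $\Delta$, then \KT{} is a
$\Delta$-approximation for \SL.
\end{theorem}

\begin{theorem}\label{thm:sym}
If in addition every term of $h$ is symmetric, then \KT{} is a
$(\ln\Delta+4)$-approximation.
\end{theorem}

Both the excess and the assignment cost are sums over terms. The labels
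on the support of a term are distributed as if the algorithm were run on
that support alone. It therefore suffices to analyze a single term, and
we may assume $n\le\Delta$.

Let the rounds occur at the times of a Poisson process of rate $k$. In
this section $R_t$ denotes the set that is unassigned at time $t$. Define
a measure $\mu$ on subsets of $V$ by
$\int F(B)\,d\mu(B)=\sum_i\int_0^1F(\{x_i\ge s\})\,ds$. A set $B$ is
drawn at rate $\mu(B)$. The sets containing a given element have total
measure $1$, so $\Pr[v\in R_t]=e^{-t}$. Charge accrues at expected rate
\[
\Sigma(R_t),\qquad\text{where}\quad
\Sigma(R)=\int I_R(B)\,d\mu(B)=\sum_iN_R(x_i).
\]
The assignment cost is handled as in \cite{CE}. Let $g$ be a term of
$g_i$, shifted so that $g(\emptyset)=0$. By monotonicity and
subadditivity,
\[
\Ex[g(A_i)]\le\hat g(x_i)\int_0^\infty\Pr[R_t\ne\emptyset]\,dt
\le\hat g(x_i)\int_0^\infty\min\{1,ne^{-t}\}\,dt=(1+\ln n)\,\hat g(x_i).
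\]
This is within the bounds of both theorems, so only the excess remains.

\begin{proof}[Proof of Theorem~\ref{thm:arity}]
We use the Minkowski--Radon theorem \cite{BF}: a compact convex set
$\mathcal B$ of dimension $d$ with centroid $z$ satisfies
$-(\mathcal B-z)\subseteq d(\mathcal B-z)$. For $R\neq\emptyset$, apply
it to $\mathcal B_R$, which has dimension at most $|R|-1$. Since $N_R(y)$
is the width of $\mathcal B_R$ in direction $y$, we get
$N_R(y)\le|R|\,(\hat h_R(y)-z\cdot y)$. Sum this over
$y=x_1,\dots,x_k$ and use $z(R)=h(R)$. The result is
$\Sigma(R)\le|R|\,L_R(X)\le|R|\,L$. The expected total charge is
therefore at most $\int_0^\infty ne^{-t}L\,dt=nL$.
\end{proof}

For the symmetric case we need a companion of $L_R$ in which each set $B$
is replaced by its complement:
\[
K(R)=h(R)+\int\big(h(R\setminus B)-h(R)\big)\,d\mu(B).
\]

\begin{lemma}\label{lem:K}
For every fixed $U\subseteq V$, we have
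$\Ex[h(U\cap R_t)]\le e^{-t}h(U)+(1-e^{-t})K(U)$.
\end{lemma}
\begin{proof}
We first show that $K$ is monotone. Given $R'\subseteq R$, take $w$ and
$\sigma$ as in the proof of Lemma~\ref{lem:drop}. Since
$\int w(R\cap B)\,d\mu=w(R)=h(R)$, we have
$K(R)=\int\sigma(R\setminus B)\,d\mu$. The same holds for $R'$, and so
\eqref{eq:sigma} gives $K(R')\le K(R)$.

Now let $\chi(t)=\Ex[h(U\cap R_t)]$. The set $U\cap R_t$ loses its
intersection with $B$ at rate $\mu(B)$. Hence
$\chi'(t)=\Ex[K(U\cap R_t)]-\chi(t)\le K(U)-\chi(t)$. Integrate this
inequality from $\chi(0)=h(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
By symmetry, $h(V)=0$, $K(V)=\int h(B)\,d\mu=L$, and $\Sigma(V)=2L$. Fix
$t>0$, and put $p=1-e^{-t}$ and $\Phi=\Ex[h(R_t)]$. Lemma~\ref{lem:K}
with $U=V$ gives $\Phi\le pL$.

Next let $U$ be the complement of an independent copy of $R_t$. Then
$\Ex[h(U)]=\Phi$, and $U$ contains each element with probability $p$. For
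a fixed set $R$, convexity of $\hat h$ gives
$\Ex[h(U\cap R)]\ge\hat h(p\mathbf 1_R)=p\,h(R)$. Combining this with
Lemma~\ref{lem:K},
\[
p\,\Phi\le\Ex[h(U\cap R_t)]\le e^{-t}\Phi+p\,\Ex[K(U)] .
\]
Thus $\Ex[h(U)-K(U)]\le e^{-t}\Phi/p\le e^{-t}L$.

A symmetric submodular function satisfies
$h(B\setminus U)+h(U\setminus B)\le h(B)+h(U)$. Integrating over $B$
gives $\int h(B\setminus U)\,d\mu\le L+h(U)-K(U)$. Since $V\setminus U$
is distributed as $R_t$,
\[
\Ex\Big[\int h(B\cap R_t)\,d\mu(B)\Big]\le(1+e^{-t})L .
\]
Let $T=\ln(2n)$. As in Lemma~\ref{lem:charge}, $\sum_ih(A_i)$ is at most
the sum of three quantities. The first is the total $h$-value of the
pieces removed before time $T$, which has expectation at most $(T+1)L$ by
the last display. The second is $h(R_T)$, which has expectation at most
$L$. The third is the charge incurred after time $T$. Since
$\Sigma(R)\le2L$ and $\Sigma(\emptyset)=0$, it has expectation at most
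$\int_T^\infty2Lne^{-t}\,dt=L$. The total is $(T+3)L\le(\ln n+4)L$.
\end{proof}

\noindent
\textbf{Integrality Gap Examples:} Both examples use modular $g_i$, which
charge zero for an allowed label and a prohibitive amount for a forbidden
one.

First we show that the gap for arity $\Delta\ge2$ is at least $\Delta$.
(The complete hypergraph proposed for this purpose in \cite[Section
4]{CE} has fractional cost $(\Delta-1)/(k-1)$ per hyperedge, so it
suffices only for $\Delta=2$.) Fix $\Delta$ and let $k\to\infty$. The
elements are the $(\Delta-1)$-subsets $D$ of the labels, and the labels
in $D$ are forbidden at $D$. Each $\Delta$-subset $J$ gives a unit-weight
hyperedge $\{J\setminus\{j\}:j\in J\}$, and $h$ is the separation
function. Spreading each element uniformly over its allowed labels costs
$1/(k-\Delta+1)$ per hyperedge.

Consider a labeling that cuts at most a $\Delta/k$ fraction of the
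hyperedges. Two independent random elements are disjoint with probability
$1-O(1/k)$. In that case they are joined by a path of $\Delta-1$ random
swaps, and each swap lies in a uniformly distributed hyperedge. So the
two elements have the same label with probability $1-O(1/k)$. Hence some
label $i$ is used on a $1-O(1/k)$ fraction of the elements. A hyperedge
$J\ni i$ is cut whenever $J\setminus\{i\}$ has label $i$, because $i$ is
forbidden at its other elements. Thus at least a $(1-O(1/k))\Delta/k$
fraction of the hyperedges is cut, and the gap tends to $\Delta$.

For the symmetric case, take a set cover instance on $\Delta$ elements in
which no single set is a cover. The labels are the sets, and a label is
allowed at the elements that it contains. Let $h(A)=1$ for
$A\notin\{\emptyset,V\}$ and $h(A)=0$ otherwise. The integral optimum is
the size of a minimum cover. A fractional cover $z$ yields a feasible $X$
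with $x_i\le z_i\mathbf 1$, and so $\hat h(x_i)\le z_i$. Hence \LE{}
inherits the standard $(1-o(1))\ln\Delta$ gap of the set cover LP. When
$\Delta$ is unbounded, the problem also inherits the NP-hardness of a
$(1-\eps)\ln\Delta$-approximation \cite{DS}.

\appendix
\section{Omitted proofs from Section~\ref{sec:tools}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) Add the elements of $R\setminus R'$ one at a time. Each new element
joins one of the two sides of the cut. By submodularity, its marginal
value for that side is at least its marginal value for the union of the
sides. So $I$ never decreases. Non-negativity follows from
$I_\emptyset(S)=0$.

(b) $N_R(y)$ is the maximum of $(w-w')\cdot y$ over
$w,w'\in\mathcal B_R$. It is therefore a seminorm, and it vanishes on
constants because $w(R)=w'(R)$. By shifting and scaling, it suffices to
check the integral formula for $y\in[0,1]^R$. There it follows from
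\[
\hat h_R(-y)=\hat h_R(\mathbf 1-y)-h(R)
=\int_0^1h(R\cap\{y<s\})\,ds-h(R).
\]

(c) Let $c_1<\dots<c_m$ be the values of $y$ on $R$. On $R$ we have
\[
\Psi(y)=\Psi(c_1)\mathbf 1+\sum_{l=2}^m
\big(\Psi(c_l)-\Psi(c_{l-1})\big)\mathbf 1_{\{y\ge c_l\}} .
\]
Since $N_R(\mathbf 1_S)=I_R(S)$, the triangle inequality gives the bound.
If $\Psi$ is non-decreasing, then (b) applied to $\Psi(y)$ gives
equality.

(d) By homogeneity we may assume $\|y\|=\|z\|=1$. By (c),
$N_R((y\pm z)^2)\le4(N_R(y)+N_R(z))$. Now use
$yz=\frac14\big((y+z)^2-(y-z)^2\big)$.

(e) Suppose that $y_i=y_i'+y_i''$ on $R$, where $y_i'$ and $y_i''$ are
both non-decreasing functions of $y_i$. They are sorted by a common
ordering, so $\hat h_R(y_i')+\hat h_R(y_i'')=\hat h_R(y_i)$. Let
$z=\sum_iy_i'$. By sublinearity,
\[
N_R(z)=\hat h_R(z)+\hat h_R(\mathbf 1-z)-h(R)
\le\sum_i\big(\hat h_R(y_i')+\hat h_R(y_i'')\big)-h(R)=L_R(Y).
\]
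Take $y_i'=0$ for $i\notin T$. For $i\in T$, take $y_i'=y_i$ to get the
first claim, and $y_i'=y_i^2/(2\eta)$ to get the second.
\end{proof}

\end{document}
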